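# Leave-One-Out Cross-Validation Needs No Upper Limit on the Sieve Order under Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimality theory for cross-validated sieve regression asks the user to pre-select a largest model, and restricts the leverage of every candidate. We ask what happens if the search runs all the way to $n-1$ regressors. The observations are i.i.d., the errors have bounded conditional densities and eighth moments, and there is a bounded number of least-squares models of each dimension. Nothing is assumed about the regressor distribution, the basis functions, nesting or leverage.

We show that the selected dimension is at most of order $n$ times the smallest leave-one-out risk, in probability. The same holds for $n$ times the in-sample loss. Any upper limit above this order is therefore not binding. Suppose also that the errors are homoskedastic and that $n$ times the best conditional risk diverges. Then selection is asymptotically optimal for in-sample loss as soon as *one* nearly optimal model has vanishing leverage. A heteroskedastic version restricts leverage only up to a constant multiple of $n$ times the best risk.

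The bound on the selected dimension is a consequence of random sampling. On a fixed nested design, the selected dimension divided by $n$ can follow the arcsine law. Nor does the protection extend to jackknife model averaging, which one oversized polynomial can make inconsistent.

## 1 Introduction

Cross-validation selects a sieve regression from a list, and the list has to end somewhere. Hansen (2014, Section 10) observes that there is no theory for this pre-selection, and advises a parsimonious list. Chetverikov (2024) gives $n^{1/3}$ terms for power series and $n^{1/2}$ for splines as typical limits. In this paper we ask whether any limit is needed.

One might expect the criterion to protect itself, since a very large model has very large expected prediction errors. But those errors can be almost perfectly correlated. One fortunate draw then makes all of them small together, and a long list offers many draws. We show that this happens on fixed designs. Our main result is that it does not happen under random sampling, whatever the regressor distribution and the sieve, given mild conditions on the errors and a bounded number of models of each dimension.

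The closest earlier work is the optimality theory of Li (1987) and Andrews (1991), continued by Shao (1997), Hansen and Racine (2012) and Hansen (2014). These results bound the leverage of every candidate. For a power series with a uniform regressor, this stops the list at roughly $\sqrt n$ terms. Theories which allow dimension proportional to $n$ use special designs. Leeb (2008) takes Gaussian regressors, and Patil, Wei, Rinaldo and Tibshirani (2021) study ridge regression with linearly transformed independent coordinates. We are not aware of a previous result of this kind for the unmodified criterion with arbitrary regressors and unrestricted leverage.

The proof adapts several ideas from other fields. One is the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012), which says that conditioning on a few random coordinates removes correlations. Deleting an observation acts on least-squares residuals as such a conditioning. Another is the control of leverage through a random subsample, as in Cohen et al. (2015). We also use the backwards analysis of randomized algorithms and the switching method of combinatorial enumeration.

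Section 2 sets out the estimators. Section 3 gives a lower bound for the criterion, and Sections 4 and 5 apply it to selection. Sections 6 and 7 give counterexamples for fixed designs and for averaging. Section 8 summarizes. The regularity conditions are in Section 9 and the proofs are in Section 10.

## 2 Sieve Regression and Cross-Validation

Let $(y_i,x_i)$, $i=1,\dots,n$, be a random sample with

$$y_i=g(x_i)+e_i,\qquad \mathbb E(e_i\mid x_i)=0,\qquad \sigma_i^2=\mathbb E(e_i^2\mid x_i)\ge\underline\sigma^2>0 .$$

Write $X=(x_1,\dots,x_n)$, and let $y$, $\mathbf g$ and $e$ be the stacked vectors.

Model $m$ is a vector $z_m(x)$ of $K_m<n$ measurable functions. Its least-squares estimator is $\hat g_m$, and $\hat g_{m,-i}$ is the estimator which omits observation $i$. The hat matrix is $P_m$, with diagonal entries $h_{mi}$ and largest leverage $\bar h_m=\max_i h_{mi}$. Set $A_m=I-P_m$. The criterion is

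$$CV_n(m)=\frac1n\sum_{i=1}^n\tilde e_{mi}^2,\qquad \tilde e_{mi}=y_i-\hat g_{m,-i}(x_i)=\frac{(A_my)_i}{1-h_{mi}} .$$

Call a model *feasible* if all its leave-one-out regressor matrices have rank $K_m$. Otherwise set $CV_n(m)=\infty$. Let $\hat m$ be any minimizer of $CV_n(m)$.

For a model whose regressor matrix has full rank, the in-sample loss and conditional risk are

$$L_n(m)=\frac1n\sum_i(\hat g_m(x_i)-g(x_i))^2,\qquad R_n(m)=\mathbb E(L_n(m)\mid X).$$

Thus $nR_n(m)=\|A_m\mathbf g\|^2+\sum_i h_{mi}\sigma_i^2$. The leave-one-out risk is

$$\tilde R_n(m)=\frac1n\sum_i\mathbb E\big((\hat g_{m,-i}(x_i)-g(x_i))^2\mid X\big)=\frac1n\sum_i\frac{(A_m\mathbf g)_i^2+\sum_{j\ne i}P_{m,ij}^2\sigma_j^2}{(1-h_{mi})^2},$$

and is infinite for an infeasible model. Its expectation is $IMSE_{n-1}(m)$, the integrated mean-squared error at sample size $n-1$. Since $\sum_{j\neq i}P_{m,ij}^2=h_{mi}(1-h_{mi})$ and $P_m$ is symmetric,

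$$n\tilde R_n(m)\ge\underline\sigma^2K_m,\qquad (1-\bar h_m)R_n(m)\le\tilde R_n(m)\le(1-\bar h_m)^{-2}R_n(m).\tag{1}$$

## 3 A Lower Bound for the Criterion

Define

$$\Lambda(m)=nCV_n(m)-e'e,\qquad D(m)=\|A_m\mathbf g\|^2+\underline\sigma^2K_m .$$

Cross-validation minimizes $\Lambda(m)$. Under homoskedasticity, with $\underline\sigma^2$ the error variance, $D(m)=nR_n(m)$. The next result bounds the chance that a model looks better than it is.

**Theorem 1.** *Let $\kappa=10^{-4}$ and $0<\epsilon<1$. Under Assumption 1 there is a constant $C$, depending only on $\epsilon$ and the constants in that assumption, such that for every model with $1\le K_m=K<n$:*

*(a) $\mathbb P\big(\Lambda(m)\le(1-\epsilon)D(m)\mid X\big)\le CK^{-1/2}$;*

*(b) $\mathbb P\big(\Lambda(m)\le(1-\epsilon)D(m)\big)\le CK^{-1-\kappa}\,\dfrac{n}{n-K}$.*

Part (a) holds for every fixed design, and Section 6 shows that its exponent is sharp. Part (b) averages over the design, and it can be summed over $K$. Summability is all we need, and we have not optimized $\kappa$ or $C$.

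There are three steps behind part (b). First, a model can look too good only if a number of high-leverage residuals proportional to $K$ are nearly confined to a space of bounded dimension. Even then it needs luck of probability $O(K^{-1/2})$. Second, random sampling produces such a design with probability about $K^{-1/2}$. The product of these two bounds is $1/K$, which just fails to be summable. Third, the designs on which the luck is close to $K^{-1/2}$ are rarer still.

## 4 Selection Without Pre-Selection

Let $\xi_n=\min_m n\tilde R_n(m)$. Note that $\mathbb E\xi_n\le n\min_m IMSE_{n-1}(m)$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$K_{\hat m}+nL_n(\hat m)=O_p(\xi_n).$$

*In particular, if $\bar K_n/\xi_n\xrightarrow{p}\infty$, then with probability tending to one every minimizer of $CV_n(m)$ has $K_m\le\bar K_n$.*

Thus selection from the whole list agrees with selection from the list cut at $\bar K_n$. Any result on convergence in probability or in distribution for the second selector, under any loss, holds for the first. The limit $\bar K_n$ may depend on unknowns, because the user never computes it.

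To illustrate, let $x_i$ be uniform on $[0,1]$, let $g$ be Lipschitz, and search over power series with $1,\dots,n-1$ terms. By Cohen, Davenport and Leviatan (2013, Theorem 1), with probability tending to one the sample and population squared norms agree within a factor of two on series with at most $n^{2/5}$ terms. On that event these series have $\bar h_m\le 2K_m^2/n$.

Jackson's theorem gives a polynomial $p$ with $\lceil n^{1/3}\rceil$ terms and $\sup|g-p|=O(n^{-1/3})$. So (1) gives $\xi_n=O_p(n^{1/3})$. Theorem 2, followed by the norm comparison for $\hat g_{\hat m}-p$, yields

$$\int_0^1(\hat g_{\hat m}(x)-g(x))^2dx=O_p(n^{-2/3}).$$

The unrestricted search attains the minimax rate out of sample.

## 5 Asymptotic Optimality

Let $\xi_n^*=\min_m nR_n(m)$. Minima of $R_n$ and $L_n$ are over all listed models whose regressor matrix has full rank.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $\xi_n^*\xrightarrow{p}\infty$, and that one of the following holds.*

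*(i) The errors are homoskedastic, and some model $m^*=m^*(X)$ satisfies $nR_n(m^*)/\xi_n^*\xrightarrow{p}1$ and $\bar h_{m^*}\xrightarrow{p}0$.*

*(ii) $\max\{\bar h_m: K_m\le3\xi_n^*/\underline\sigma^2\}\xrightarrow{p}0$.*

*Then*

$$\frac{R_n(\hat m)}{\min_mR_n(m)}\xrightarrow{p}1,\qquad\frac{L_n(\hat m)}{\min_mL_n(m)}\xrightarrow{p}1 .$$

This is the oracle property of Li (1987) and Andrews (1991). Under (i), the leverage condition has been removed from every model but one. Under (ii), which allows heteroskedasticity, it has been removed from all the large models.

## 6 Random Sampling Matters

Theorem 2 cannot be proved by conditioning on the regressors.

**Proposition 1.** *Let $x_i=i$, $g=0$, and let $e_i$ be independent $N(0,1)$. For $m=1,\dots,n-1$, let model $m$ consist of the functions $1(x=j)-1(x=j+1)$, $j\le m$. These models are nested and feasible, and $\xi_n\le2$. Yet $K_{\hat m}/n$ and $L_n(\hat m)$ both converge in distribution to the arcsine law on $[0,1]$. For these models the probability in Theorem 1(a), with $\epsilon=1/2$, is at least $cK^{-1/2}$ for some $c>0$.*

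Here cross-validation is inconsistent although every model is correct. It selects a model close to the last zero of the random walk $e_1+\dots+e_t$.

## 7 Averaging Is Different

Jackknife model averaging (JMA; Hansen and Racine, 2012) chooses weights $\hat w$ in the unit simplex to minimize $\sum_i(\sum_mw_m\tilde e_{mi})^2$. The estimator is $\hat g_{\hat w}=\sum_m\hat w_m\hat g_m$. Averaging is often regarded as the safer procedure. With respect to oversized models it is not.

**Proposition 2.** *Let $x_i$ be uniform on $[0,1]$, let $g=0$, and let $e_i\sim N(0,1)$ be independent of $x_i$. Let the list contain the intercept model and the power series with $n-1$ terms. Cross-validation selects the intercept with probability tending to one. However, for every $b>0$,*

$$\liminf_{n\to\infty}\mathbb P\Big(\int_0^1\hat g_{\hat w}(x)^2dx>n^b\Big)>0 .$$

JMA gives the large model a tiny weight, enough to offset part of the other model's prediction errors. Between the sample and the edge of the support, the large model is so much larger that even this weight is harmful.

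## 8 Summary

Under random sampling and our regularity conditions, leave-one-out selection needs no largest model. The leverage conditions of the classical theory are needed only at, or up to a constant multiple of, the scale of the best risk. Pre-selection remains necessary in general for fixed designs and for averaging.

Our conclusions hold in probability, and we do not bound the expected loss of the selected estimator. The losses in Theorems 2 and 3 are in-sample. Out-of-sample conclusions need a stability condition on the small models, as in Section 4.

## 9 Regularity Conditions

**Assumption 1.** *The pairs $(y_i,x_i)$ are i.i.d. and $\mathbb E(e_i\mid x_i)=0$. For constants $C_0$ and $\underline\sigma^2>0$:*

1. *$\mathbb E(e_i^8\mid x_i)\le C_0$ and $\sigma_i^2\ge\underline\sigma^2$.*
2. *The conditional density of $e_i$ given $x_i$ exists and is at most $C_0$.*

**Assumption 2.** *The list of models is nonrandom and may depend on $n$. It contains at most $\bar q$ models of each dimension $1,\dots,n-1$, for a constant $\bar q$. With probability tending to one, some model is feasible.*

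The regressor may take values in any measurable space. The moment condition is that of Hansen (2014, Assumption 3.1) with $N=1$. The density bound is additional, and limits the chance of accidentally small prediction errors. We write $\bar\sigma^2=C_0^{1/4}$, an upper bound for $\sigma_i^2$.

## 10 Technical Proofs

We use two published inequalities, both conditionally on $X$. By Whittle (1960), for a fixed matrix $M$ and vector $b$,

$$\mathbb E\,|e'Me-\mathbb Ee'Me+b'e|^4\le C(\|M\|_F^2+\|b\|^2)^2.\tag{2}$$

By Rudelson and Vershynin (2015, Theorem 1.1), the orthogonal projection of $e$ on any $l$-dimensional subspace has density at most $(CC_0)^l$, with $C$ absolute.

Until Theorem 1 is proved, we fix one model of dimension $K$ and drop the subscript $m$. Set $d=n-K$ and $\delta=10^{-3}$. We may assume that $K$ exceeds any given constant. The letters $c$ and $C$ denote positive constants which may change from line to line.

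For any finite sample $S$, of full rank or not, let $A^S$ project on the orthogonal complement of the regressor columns. Let $r_i^S$ be its $i$th column and $a_i^S=\|r_i^S\|^2=1-h_i$. Let $\rho_{ij}$ be the cosine between $r_i$ and $r_j$, set to zero if either vanishes. We omit $S$ when it is clear. Write $\Pi_V$ for the projection on a subspace $V$.

Call $i$ *$k$-fragile* in $S$ if deleting at most $k$ other observations can make $a_i\le1/2$.

**Lemma 1.**

*(a) $\sum_i\|\Pi_Vr_i\|^2\le\dim V$, and $\sum_jA_{ij}^2=a_i$.*

*(b) For $\theta<1$, at most $K/(1-\theta)$ indices have $a_i\le\theta$.*

*(c) For $i\notin J$, the vector $r_i^{S\setminus J}$, padded with zeros, is the component of $r_i^S$ orthogonal to $\{r_j^S:j\in J\}$. In particular $a_i^{S\setminus j}=a_i^S(1-\rho_{ij}^2)$, so deletion cannot increase $a_i$.*

*(d) At most $2^{k+2}K$ indices are $k$-fragile.*

**Proof.** Part (a) follows from $\sum_ir_ir_i'=A\le I$, and (b) from $\sum_ih_i\le K$.

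For (c), the residual space of $S\setminus J$ consists of the vectors $v$ in the residual space of $S$ with $v_j=0$ on $J$. For such $v$ we have $v_j=\langle v,r_j^S\rangle$.

For (d), retain each observation independently with probability $1/2$. By (c), a $k$-fragile index is retained and has $a_i\le1/2$ with probability at least $2^{-k-1}$. By (b), there are never more than $2K$ such indices. ∎

The next lemma says that under random sampling, high-leverage residuals are nearly uncorrelated on average.

**Lemma 2.** *Fix $C_2$ and let $G=\{i:K^{-5}\le a_i\le C_2/K\}$. For an i.i.d. sample of size $n$,*

$$\mathbb E\sum_{i\ne j\in G}\rho_{ij}^2\le C\,\frac nd\,K^{3/2}\log K .$$

**Proof.** Set $v=Kd^2/n^2$. Since $|G|\le2K$, the claim is immediate if $v$ is bounded by a constant. So let $v$ be large. Then $d\ge\sqrt{vK}$ and $\theta:=d/(4n)\ge C_2/K$.

Set $s=\lfloor d/4\rfloor$ and $N=n-s$. Let $U_t$ be the set of points $x$ whose $a$-value in the sample $(x_1,\dots,x_t,x)$ is at most $\theta$. These sets decrease with $t$. Let $\mu$ be the probability of $U_N$ under the regressor distribution.

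*Step 1: the size of $U_N$.* Put $p=K/(K+d/4)$ and $\mu_0=K/(K+d/8)$. Let $Y$ count the events $E_t=\{x_t\in U_{t-1}\}$ for $N-s<t\le N$.

Condition on the unordered first $t$ observations and on all later ones. This determines the later events. By Lemma 1(b), $E_t$ has conditional probability at most $K/((1-\theta)t)\le p$. Hence $Y$ is stochastically smaller than a Binomial$(s,p)$ variable.

Now work forwards. When $U_{t-1}$ has probability above $\mu_0$, thin $E_t$ with an independent coin so that its conditional probability is $\mu_0$. Otherwise toss an independent coin with success probability $\mu_0$. The number of successes is Binomial$(s,\mu_0)$, and it is at most $Y$ on $\{\mu>\mu_0\}$.

We have $\mu_0-p\ge Kd/(8n^2)$, while $p(1-p)$ and $\mu_0(1-\mu_0)$ are at most $CKd/n^2$. Chebyshev's inequality at the midpoint of the two binomial means gives

$$\mathbb P(\mu>\mu_0)\le C/v.\tag{3}$$

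*Step 2: a covariance identity.* Let $\psi(a)=\min\{\log(1/a),6\log K\}$. For $N<j<n$ define

$$\Delta_j=\psi(a_n^{S\setminus j})-\psi(a_n^S),\qquad b_j=1(x_j\in U_N).$$

By Lemma 1(c), $0\le\Delta_j\le12\rho_{nj}^2\log K$. If $n\in G$, then also $\Delta_j\ge\rho_{nj}^2$.

Let $\mathbb E_0$ denote expectation given $x_1,\dots,x_N$ and $x_n$. Since $a_n^{S\setminus j}$ does not involve $x_j$,

$$\mathbb E_0\sum_j\Delta_j(b_j-\mu)=-\mathbb E_0\Big[\psi(a_n)\sum_j(b_j-\mu)\Big]\le6\log K\sqrt{s\mu(1-\mu)} .$$

Write $b_j-\mu=(1-\mu)b_j-\mu(1-b_j)$. If $b_j=0$ then $a_j>\theta$, so $\rho_{nj}^2\le A_{nj}^2/(\theta a_n)$. If $\mu\le\mu_0$ then $\mu/(1-\mu)\le8K/d$. Therefore, on $\{\mu\le\mu_0\}$,

$$\mathbb E_0\sum_j\Delta_jb_j\le C\log K\Big(\sqrt K+\frac{Kn}{d^2}\,\mathbb E_0\Sigma\Big),\qquad\Sigma=\sum_{N<j<n}\frac{A_{nj}^2}{a_n},$$

where $\Sigma=0$ if $a_n=0$.

Let $\mathcal A=\{\mu\le\mu_0,\ x_n\in U_N\}$, so that $\mathbb P(\mathcal A)\le\mu_0\le8K/n$. By Lemma 1(a) and exchangeability, $\Sigma\le1$ and $\mathbb E\Sigma\le s/(n-1)$. Hence

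$$\mathbb E1_{\mathcal A}\Sigma\le C\min(K,d)/n\le CKd/n^2 .$$

Using $d\ge\sqrt K$, we obtain

$$\mathbb E\,1_{\mathcal A}\sum_j\Delta_jb_j\le C\log K\Big(\frac{K^{3/2}}n+\frac{K^2}{dn}\Big)\le\frac{CK^{3/2}\log K}n.\tag{4}$$

*Step 3: symmetrization.* Let $\Sigma_G$ be the sum of $\rho_{ij}^2$ over distinct $i,j\in G$ with $i,j>N$. Every such index has $x_i\in U_N$. So (4) and symmetry give

$$\mathbb E\,\Sigma_G1(\mu\le\mu_0)\le C(s/n)K^{3/2}\log K .$$

Given the unordered sample, the number of indices of $G$ above $N$ is hypergeometric with mean at most $2sK/n$, and $sK/n\ge1$. Thus $\mathbb E\Sigma_G^2\le C(sK/n)^4$. By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E\,\Sigma_G1(\mu>\mu_0)\le C(sK/n)^2v^{-1/2}\le C(s/n)K^{3/2}.$$

The expectation in the lemma equals $\mathbb E\Sigma_G$ times $n(n-1)/(s(s-1))$, which proves the claim. ∎

Set $\tau=K^{-1+2\delta}$ and $k=200$. Call a sample *sparse* if

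$$\#\{i:\|r_i\|\le t\}\le2K^{2+\delta}t^2\quad\text{for all }0<t\le K^{-1/4}.$$

**Lemma 3.** *Let $S$ be any sample, and let $\mathcal I\subset S$ have at most $2K$ elements. Suppose that each $r_i$, $i\in\mathcal I$, lies within distance $\tau$ of a subspace $W$ of dimension $k+1$. Then at most $CK^{k-0.83}$ ordered $k$-tuples $J$ of distinct elements of $\mathcal I$ leave $S\setminus J$ sparse.*

**Proof.** Call such tuples good. Let $d_J(i)$ be the distance from $r_i$ to the span of $\{r_j:j\in J\}$. By Lemma 1(c), a good tuple satisfies

$$\#\{i\in S:d_J(i)\le t\}\le k+2K^{2.001}t^2,\qquad t\le K^{-1/4}.\tag{5}$$

Put $\lambda=K^{-0.92}$. First count the good tuples for which the matrix with columns $r_j$, $j\in J$, has smallest singular value at most $\lambda$. Some column then lies within $\sqrt k\lambda$ of the span of the others. Fix its position and the other $k-1$ entries, and let $J_0$ be one good tuple of this form. Every possible entry $i$ in that position has $d_{J_0}(i)\le\sqrt k\lambda$. By (5) there are at most $CK^{0.161}$ of them. This case contributes at most $CK^{k-0.839}$ tuples.

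For the remaining good tuples put $\bar r_i=\Pi_Wr_i$. The vectors $\bar r_j$, $j\in J$, have smallest singular value at least $\lambda/2$. They span a hyperplane of $W$, with a unit normal $v_J\in W$.

Call $i$ *short* if $\|\bar r_i\|\le K^{-0.49}$, and *long* otherwise. By Lemma 1(a), at most $CK^{0.98}$ indices are long. Suppose that $i\in\mathcal I$ is short and

$$|\langle\bar r_i,v_J\rangle|\le K^{-0.56}.\tag{6}$$

Then $\bar r_i=\sum_{j\in J}c_j\bar r_j+\langle\bar r_i,v_J\rangle v_J$ with $\|c\|\le2K^{0.43}$. It follows that

$$d_J(i)\le K^{-0.56}+\tau(1+2\sqrt kK^{0.43})\le2K^{-0.56}.$$

By (5), at most $CK^{0.881}$ short indices of $\mathcal I$ satisfy (6).

Partition the unit sphere of $W$ into at most $CK^{0.07k}$ cells of diameter at most $K^{-0.07}$. If $v_J$ and $v_{J_0}$ lie in the same cell, every short entry of $J$ satisfies (6) with $v_{J_0}$ in place of $v_J$. So the number of these tuples with at most $k/4$ long entries is at most

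$$CK^{k(0.07+0.75\times0.881+0.25\times0.98)}\le CK^{k-1}.$$

The number of all tuples with more than $k/4$ long entries is at most $CK^{k-0.02k/4}=CK^{k-1}$. ∎

Fix $c_0>0$. A *bundle* is a set of at least $c_0K$ indices, each with $a_i\le1/2$, whose vectors $r_i$ lie within $\tau$ of one line through the origin. Let $\mathcal B$ be the set of samples which are sparse and contain a bundle.

**Lemma 4.** *For an i.i.d. sample of size $n$, $\mathbb P(\mathcal B)\le CK^{-0.55}$.*

**Proof.** Attach independent uniform labels to the observations. For $S\in\mathcal B$, let $\mathcal I(S)$ be the bundle whose sorted list of labels is lexicographically first. This choice does not depend on the order of the observations, and $|\mathcal I(S)|\le2K$.

Let $T$, $J$ and $J'$ be independent samples of sizes $n-k$, $k$ and $k$. Let $\mathcal E(J)$ be the event that $T\cup J\in\mathcal B$ and $J\subset\mathcal I(T\cup J)$. By exchangeability,

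$$\mathbb P(\mathcal E(J))\ge c(K/n)^k\,\mathbb P(\mathcal B).$$

The events $\mathcal E(J)$ and $\mathcal E(J')$ are conditionally independent and equally likely given $T$. Jensen's inequality gives

$$c(K/n)^{2k}\,\mathbb P(\mathcal B)^2\le\mathbb P(\mathcal E(J)\cap\mathcal E(J')).\tag{7}$$

Put $S=T\cup J$ and $S^+=S\cup J'$. On the intersection in (7), three things hold:

- $S\in\mathcal B$.
- Every element of $J'$ is $k$-fragile in $S^+$.
- $J\subset\mathcal I(S)$, and $S^+\setminus J$ is sparse.

By Lemma 1(c), the vectors $r_i^{S^+}$, $i\in\mathcal I(S)$, lie within $\tau$ of the span of the bundle's line and $\{r_j^{S^+}:j\in J'\}$. Enlarge this span if necessary to dimension $k+1$.

Given $J'$ and the unordered sample $S$, the tuple $J$ is uniformly distributed. By Lemma 3, the right side of (7) is therefore at most

$$CK^{k-0.83}n^{-k}\,\mathbb E[1_{\mathcal B}(S)\chi(S)],$$

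where $\chi(S)$ is the probability, given $S$, that every element of $J'$ is $k$-fragile in $S\cup J'$.

Take a further independent $k$-tuple $J''$. Then $\mathbb E\chi^2$ is at most the probability that all $2k$ elements of $J'\cup J''$ are $2k$-fragile in $S\cup J'\cup J''$. By Lemma 1(d) and exchangeability, this is at most $C(K/n)^{2k}$. The Cauchy–Schwarz inequality and (7) now give

$$\mathbb P(\mathcal B)^2\le CK^{-0.83}\,\mathbb P(\mathcal B)^{1/2},$$

and the claim follows. ∎

**Proof of Theorem 1.** The event in question cannot occur for an infeasible model. Fix $X$ for which the model is feasible. Until Step 3, probabilities and expectations are conditional on $X$.

*Step 1: reduction to the high-leverage observations.* Set $\eta=K^{-3\delta}$ and $H=\{i:a_i\le\eta\}$, so that $|H|\le2K$. Let $B$ be the matrix with rows $r_i'/a_i$ for $i\notin H$ and $r_i'$ for $i\in H$. Put $\Lambda_0=\|By\|^2-e'e$. Since $(Ay)_i=a_i\tilde e_i$ and $\eta\le1/2$,

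$$\Lambda\ge\Lambda_0+\tfrac34\|\tilde e_H\|^2 .$$

For $i\notin H$ we have $B_{ii}=1$ and $\sum_{j\ne i}B_{ij}^2=h_i/a_i\ge h_i$. Also $\|B\mathbf g\|\ge\|A\mathbf g\|$ and $\sum_{i\notin H}h_i\ge K-|H|$. Hence

$$\mathbb E\Lambda_0\ge D-2\bar\sigma^2|H| .$$

Next, $\|B\|\le1/\eta$, $\|B-I\|_F^2\le K/\eta$ and $\|B'B\mathbf g\|\le\eta^{-2}\|A\mathbf g\|$. So (2) gives

$$\mathbb E|\Lambda_0-\mathbb E\Lambda_0|^4\le C\eta^{-8}D^2.\tag{8}$$

Thus $\Lambda_0\ge\mathbb E\Lambda_0-\epsilon D/2$, except with probability $CK^{-2+24\delta}$. Outside that exception, $\Lambda\le(1-\epsilon)D$ implies

$$\tfrac\epsilon2D+\tfrac34\|\tilde e_H\|^2\le2\bar\sigma^2|H| .$$

Consequently $|H|\ge c_1K$ and $\|\tilde e_H\|^2\le C_1K$, for some constants $c_1$ and $C_1$. It remains to bound

$$\pi(X)=1(|H|\ge c_1K)\,\mathbb P(\|\tilde e_H\|^2\le C_1K\mid X).$$

*Step 2: a small-ball bound.* Let $\Xi$ have rows $r_i'/a_i$, $i\in H$, and singular values $s_1\ge s_2\ge\cdots$. Then $\tilde e_H=\Xi y$. The event $\|\tilde e_H\|^2\le C_1K$ confines the projection of $e$ on the first $l$ right singular vectors to an ellipsoid. The density bound and the volume of this ellipsoid give, for every $l$,

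$$\pi\le\prod_{j\le l}\frac{C\sqrt K}{\sqrt l\,s_j}.\tag{9}$$

Let $l_0=4/\delta$. If $ls_l^2\ge K^{1+\delta}$ for some $l\ge l_0$, then $\pi\le CK^{-2}$. The same holds if some $a_i<K^{-5}$, since then $s_1^2\ge K^5$. Hence $\pi\le CK^{-2}$ outside the set $\mathcal F$ of feasible designs with

$$|H|\ge c_1K,\qquad\min_ia_i\ge K^{-5},\qquad\sum_{l\ge l_0}s_l^2\le K^{1+2\delta}.$$

Let $X\in\mathcal F$, and let $V$ be the span of the first $l_0$ right singular vectors. Then

$$\sum_{i\in H}\operatorname{dist}(r_i/\|r_i\|,V)^2\le\eta\sum_{i\in H}\operatorname{dist}(r_i/a_i,V)^2\le K^{1-\delta}.$$

So all but $2K^{1-\delta}$ indices of $H$ satisfy $\|\Pi_Vr_i\|^2\ge a_i/2$. By Lemma 1(a), the values $a_i$ at these indices sum to at most $2l_0$. There is thus a set $H_0\subset H$ with $|H_0|\ge c_1K/2$ on which

$$a_i\le C_2/K,\qquad\|\Pi_Vr_i\|^2\ge a_i/2 .$$

It follows that $l_0s_1^2\ge\sum_{i\in H_0}1/(2a_i)\ge cK^2$. By (9), $\pi\le CK^{-1/2}$ on $\mathcal F$. This proves part (a).

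*Step 3: averaging over the design.* On $\mathcal F$,

$$\sum_{i,j\in H_0}\rho_{ij}^2=\Big\|\sum_{i\in H_0}\frac{r_ir_i'}{a_i}\Big\|_F^2\ge\frac1{l_0}\Big(\sum_{i\in H_0}\frac{\|\Pi_Vr_i\|^2}{a_i}\Big)^2\ge cK^2 .$$

The diagonal terms contribute at most $2K$, and $H_0\subset G$. Lemma 2 and Markov's inequality give

$$\mathbb P(\mathcal F)\le C(n/d)K^{-1/2}\log K .$$

If $X\in\mathcal F$ and either $s_1^2>K^{2+\delta}$ or $s_2^2>K^{1+\delta}$, then (9) with $l=1$ or $l=2$ gives $\pi\le CK^{-1/2-\delta/2}$.

Otherwise $\sum_{l\ge2}s_l^2\le2K^{1+2\delta}$ and $\sum_{i\in H}1/a_i=\sum_ls_l^2\le2K^{2+\delta}$. The second inequality makes the sample sparse. By the first, at least half of the vectors $r_i/a_i$, $i\in H_0$, lie within $CK^\delta$ of the first right singular direction. For these indices, $r_i$ lies within $CK^{-1+\delta}\le\tau$ of that line. So the sample is in $\mathcal B$, with $c_0=c_1/4$.

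Combining the cases and using Lemma 4,

$$\mathbb E\pi\le CK^{-2}+C(n/d)K^{-1-\delta/2}\log K+CK^{-1.05}.$$

With Step 1, this proves part (b). ∎

**Proof of Theorem 2.** We first show that for each $\epsilon\in(0,1)$,

$$\max_m\big[(1-\epsilon)D(m)-\Lambda(m)\big]_+=O_p(1).\tag{10}$$

For $M<n$, Theorem 1(b) bounds the probability that the bracket is positive for some model with $K_m\ge M$ by

$$C\sum_{K=M}^{n-1}K^{-1-\kappa}\Big(1+\frac K{n-K}\Big)\le CM^{-\kappa}+Cn^{-\kappa}\log n\le CM^{-\kappa/2}.$$

There are at most $\bar qM$ other models. Each satisfies

$$\Lambda(m)\ge\|A_my\|^2-e'e\ge(1-\epsilon)\|A_m\mathbf g\|^2-\frac{(\mathbf g'A_me)^2}{\epsilon\|A_m\mathbf g\|^2}-e'P_me ,$$

with $0/0=0$. The last two terms have expectations bounded in terms of $M$ and $\epsilon$. This proves (10).

Next, $nL_n(m)-nR_n(m)=e'P_me-\mathbb E(e'P_me\mid X)$ has fourth moment at most $CK_m^2$, by (2). Since $\sum K^{-2}<\infty$, the same division into large and small models gives

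$$\max_m\big[n|L_n(m)-R_n(m)|-\epsilon K_m\big]_+=O_p(1).\tag{11}$$

For a feasible model put $u=\tilde e_m-e$, so that $\Lambda(m)=\|u\|^2+2e'u$ and $\mathbb E(\|u\|^2\mid X)=n\tilde R_n(m)$. The vector $u$ is an affine function of $e$ whose matrix has zero diagonal. Hence $\mathbb E(e'u\mid X)=0$ and $\mathbb E((e'u)^2\mid X)\le Cn\tilde R_n(m)$.

Apply this to a minimizer of $\tilde R_n$, which is a function of $X$. Since $\xi_n\ge\underline\sigma^2$, we get $\min_m\Lambda(m)\le O_p(\xi_n)$. By (10), $D(\hat m)=O_p(\xi_n)$ uniformly over the minimizers $\hat m$. Finally $K_m+nR_n(m)\le CD(m)$, and (11) completes the proof. ∎

**Proof of Theorem 3.** We have $nR_n(m)\ge\max(\xi_n^*,\underline\sigma^2K_m)$. So (11) gives $\max_m|L_n(m)/R_n(m)-1|\xrightarrow{p}0$, and it suffices to treat $R_n$.

For a model with $\bar h_m<1/2$, the calculation of (8) with $\eta=1/2$ has $H$ empty. It shows that $\Lambda(m)$ has conditional mean $n\tilde R_n(m)$ and fourth central moment at most $C(nR_n(m))^2$. Moreover,

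$$\sum_m(nR_n(m))^{-2}\le\bar q\sum_K\max(\xi_n^*,\underline\sigma^2K)^{-2}\le C/\xi_n^*\xrightarrow{p}0 .$$

Together with (1), this gives

$$\Lambda(m)/(nR_n(m))\xrightarrow{p}1\tag{12}$$

uniformly over any set of models, determined by $X$, on which $\bar h_m\xrightarrow{p}0$ uniformly.

Under (i), take $\underline\sigma^2$ equal to the error variance, so that $D(m)=nR_n(m)$. By (10) and (12),

$$(1-\epsilon)nR_n(\hat m)\le\Lambda(m^*)+O_p(1)=\xi_n^*(1+o_p(1)).$$

Since $\epsilon$ is arbitrary, the result follows.

Under (ii), a minimizer of $R_n$ has dimension at most $\xi_n^*/\underline\sigma^2$. So (12) gives $\Lambda(\hat m)\le\xi_n^*(1+o_p(1))$. By (10) with $\epsilon=1/2$, we have $K_{\hat m}\le3\xi_n^*/\underline\sigma^2$ with probability tending to one. Thus (12) applies to $\hat m$ as well. ∎

**Proof of Proposition 1.** Put $t=m+1$ and $S_t=e_1+\dots+e_t$. Model $m$ spans the vectors which are supported on $\{1,\dots,t\}$ and sum to zero. So $\tilde e_{mi}=S_t$ for $i\le t$, and $\tilde e_{mi}=e_i$ for $i>t$. Therefore

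$$\Lambda(m)=tS_t^2-\sum_{i\le t}e_i^2,\qquad nL_n(m)=\sum_{i\le t}e_i^2-S_t^2/t,\qquad n\tilde R_n(1)=2 .$$

The event $|S_t|\le1/2$ has probability at least $ct^{-1/2}$ and implies $\Lambda(m)\le m/2$. This proves the last claim.

Uniformly in $t\le n$, we have $\Lambda(m)=t(S_t^2-1)+o_p(n)$ and $nL_n(m)=t+o_p(n)$. Embed $S_t$ in a Brownian motion and let $\zeta$ be its last zero in $[0,n]$. Then $\zeta/n$ has the arcsine law. Fix $\alpha\in(0,1)$.

By Brownian scaling, the minimum of $|S_t|$ over $\zeta+\alpha n\le t\le n$ diverges in probability. Since $\Lambda(1)=O_p(1)$, we get $\hat m\le\zeta+\alpha n$ with probability tending to one.

For the lower bound, consider the first zero after each of the finitely many times $j\alpha n\le n$. By the strong Markov property and recurrence, it is followed within $O_p(1)$ steps by an integer $t\ge2$ with $S_t^2\le\alpha$. Apply this to the last such time before $\zeta$, noting that $n-\zeta\xrightarrow{p}\infty$. We obtain $\min_m\Lambda(m)\le-\zeta+2\alpha n+o_p(n)$. As $\Lambda(m)\ge-t+o_p(n)$, this forces $\hat m\ge\zeta-2\alpha n-o_p(n)$. Hence $(\hat m-\zeta)/n\xrightarrow{p}0$. ∎

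**Proof of Proposition 2.** The first claim follows from Theorem 2, since $\xi_n\le n/(n-1)$.

Let $F(x)=\prod_i(x-x_i)$ and $v_i=1/F'(x_i)$. The residual space of the large model is spanned by $v$, and $\sum_iv_i=0$. Its prediction errors are $\gamma\Gamma\phi$, where

$$\gamma=\frac{v'e}{\|v\|},\qquad\Gamma^2=\sum_i\frac1{a_i}=\|v\|^2\sum_iF'(x_i)^2,\qquad\phi_i=\frac{\|v\|}{\Gamma v_i},\qquad\|\phi\|=1 .$$

All the $r_i$ lie on one line, so the sample contains a bundle. By Lemma 4, the probability that it is sparse tends to zero. Hence $\Gamma/n\xrightarrow{p}\infty$.

*Step 1: the weight.* The intercept model has prediction errors $u=\frac n{n-1}(e-\bar e\mathbf 1)$. Given $X$, the pair $(\gamma,u'\phi)$ is centered Gaussian. The variance of $\gamma$ is one. The variance of $u'\phi$ lies in $[1/3,2]$ for large $n$, because $\phi$ alternates in sign along the ordered sample. The covariance is $n^2/((n-1)\Gamma)\xrightarrow{p}0$.

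So, on a set of designs of probability tending to one, the event

$$1\le\gamma\le2,\qquad u'\phi\le-1,\qquad\|u\|\le\Gamma$$

has conditional probability bounded away from zero. On this event the JMA weight on the large model is

$$\hat w=\min\Big\{1,\frac{u'(u-\gamma\Gamma\phi)}{\|u-\gamma\Gamma\phi\|^2}\Big\}\ge\frac1{9\Gamma}.\tag{13}$$

*Step 2: the fit at an endpoint.* Let $\hat g_2$ be the large model's fit, and let $x_0\in\{0,1\}$ maximize $|F|$ over the two endpoints. By Lagrange interpolation, $\hat g_2(x_0)$ is conditionally centered Gaussian with variance

$$F(x_0)^2\min_c\sum_iv_i^2\Big(\frac1{x_0-x_i}-c\Big)^2 .$$

Since $\sum_iv_i=0$, the two largest $|v_i|$ are both at least $\|v\|n^{-3/2}$. With probability tending to one, all sample spacings exceed $n^{-3}$. The standard deviation is then at least $n^{-5}|F(x_0)|\,\|v\|$. Also $\Gamma\le\sqrt n\|v\|\max_i|F'(x_i)|$. So with probability tending to one,

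$$\frac{|\hat g_2(x_0)|}{\Gamma}\ge n^{-7}\,\frac{|F(x_0)|}{\max_i|F'(x_i)|}.\tag{14}$$

*Step 3: a gap at the boundary.* Fix $T$ and put $\alpha=T/n$. Condition on all the $x_i$ lying in $[\alpha,1-\alpha]$, an event whose probability tends to $e^{-2T}$. The variables $t_i=(x_i-\alpha)/(1-2\alpha)$ are then i.i.d. uniform.

For $0<t\le1/2$ let $\ell(s)=\log|1-t/s|$. Direct integration and the substitution $s=t\omega$ give, respectively,

$$\int_0^1\ell=t\log t+(1-t)\log(1-t)\le-t\log2,\qquad\int_0^1\ell^2e^{|\ell|/2}\le Ct .$$

Since $e^z\le1+z+z^2e^{|z|}/2$, there is an absolute $p\in(0,1/2]$ such that $\int_0^1|1-t/s|^pds\le1$ for all these $t$. Now

$$\Big|\frac{F'(x_i)}{F(\alpha)}\Big|=\frac1{x_i-\alpha}\prod_{j\ne i}\Big|1-\frac{t_i}{t_j}\Big| ,$$

so $\mathbb E\,1(t_i\le\tfrac12)|F'(x_i)/F(\alpha)|^p\le C$. By Markov's inequality and reflection, with probability tending to one,

$$\max_i|F'(x_i)|\le n^{2/p}\max\{|F(\alpha)|,|F(1-\alpha)|\}.$$

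Finally, $\log|F(0)/F(\alpha)|=\sum_i\log(1+\alpha/(x_i-\alpha))$ has mean $(T+o(1))\log n$ and bounded variance. The same is true at the other endpoint. So the last ratio in (14) exceeds $n^{T/2-2/p}$ with conditional probability tending to one.

Combining this with (13), and using $|\bar e|\le1$ with probability tending to one, we find that

$$|\hat g_{\hat w}(x_0)|\ge n^{T/2-2/p-8}-1$$

with probability bounded away from zero. Expansion in Legendre polynomials shows that $\int_0^1f^2\ge f(x_0)^2/n^2$ for every polynomial $f$ with at most $n$ terms. Taking $T$ large completes the proof. ∎

## References

Andrews, D. W. K. 1991. "Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors," *Journal of Econometrics*, 47, pp. 359–377.

Chetverikov, D. 2024. "Tuning parameter selection in econometrics," arXiv:2405.03021.

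Cohen, A., M. A. Davenport and D. Leviatan. 2013. "On the stability and accuracy of least squares approximations," *Foundations of Computational Mathematics*, 13, pp. 819–834.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. 2015. "Uniform sampling for matrix approximation," *Innovations in Theoretical Computer Science*, pp. 181–190.

Hansen, B. E. 2014. "Nonparametric sieve regression: Least squares, averaging least squares, and cross-validation," in *The Oxford Handbook of Applied Nonparametric and Semiparametric Econometrics and Statistics*. Section and assumption numbers refer to the August 2012 version.

Hansen, B. E. and J. S. Racine. 2012. "Jackknife model averaging," *Journal of Econometrics*, 167, pp. 38–46.

Leeb, H. 2008. "Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process," *Bernoulli*, 14, pp. 661–690.

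Li, K.-C. 1987. "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set," *Annals of Statistics*, 15, pp. 958–975.

Montanari, A. 2008. "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, 19, pp. 385–403.

Patil, P., Y. Wei, A. Rinaldo and R. J. Tibshirani. 2021. "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," *International Conference on Artificial Intelligence and Statistics*.

Raghavendra, P. and N. Tan. 2012. "Approximating CSPs with global cardinality constraints using SDP hierarchies," *ACM-SIAM Symposium on Discrete Algorithms*, pp. 373–387.

Rudelson, M. and R. Vershynin. 2015. "Small ball probabilities for linear images of high-dimensional distributions," *International Mathematics Research Notices*, 2015(19), pp. 9594–9617.

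Shao, J. 1997. "An asymptotic theory for linear model selection," *Statistica Sinica*, 7, pp. 221–264.

Whittle, P. 1960. "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, 5, pp. 302–305.
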